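\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ec}{E_{\rm c}}
\def\rd{{\rm d}}
\def\PP{{\mathbb P}}
\def\deq{\triangleq}
\allowdisplaybreaks

\begin{document}

\title{Minimum Distortion Feedback Communication with Maximal and Nearly Maximal Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the minimum mean squared error (MMSE) of a continuous real-valued source $W$ can be after $n$ uses of a channel with feedback, when $I(W;Y^n)$ is required to be at or near its maximum $nC$. For every discrete memoryless channel with positive transition probabilities, it is shown that $I(W;Y^n)=nC$ limits the MMSE exponent to $\Ec$, the largest Chernoff information between a row of the channel and the capacity-achieving output distribution. For sources with all moments finite, posterior matching attains $\Ec$ when the channel is binary-input symmetric, or $k$-ary symmetric with small enough noise. It is then exponent-optimal among all information-maximizing encoders. For the binary symmetric channel and a source with Lipschitz quantile function, we further show that a deficit $nC-I(W;Y^n)$ of order $e^{-n\theta}$ permits a larger exponent if and only if $\theta<\Ec$. When the crossover probability is at least $0.002$, we obtain the exact trade-off between the two exponents for all $\theta$ above an explicit value smaller than $\Ec$.
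\end{abstract}

\section{Introduction}

A feedback encoder for a real-valued source is a sequence of quantizers, each chosen in view of the past channel outputs. The mutual information is maximal when the output of each quantizer, given the past, follows a capacity-achieving distribution. Xu \cite{xu_quant} derived the minimum distortion quantizer with a specified output distribution, and proposed using it to maximize information and minimize distortion together in feedback communication. The follow-up \cite{xu_fb} solves the \emph{greedy} version of this problem: on channels with certain symmetries, posterior matching \cite{horstein,sf} minimizes the MMSE one step ahead among information-maximizing encoders. This leaves two questions. Can an information-maximizing encoder that plans for the whole horizon do substantially better? And how much distortion does information maximization cost?

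The distortion of particular schemes has long been studied. Posterior matching on the binary symmetric channel (BSC) and its discretized version converge exponentially fast \cite{bz,wfh}. On the converse side, the data processing inequality limits the MMSE exponent to $2C$ (see e.g.\ \cite{tsh}). Bounds based on Gallager's function are known for parameter transmission without feedback \cite{merhav} and for streaming with feedback \cite{sahai}. None of these converses uses the information constraint. Closeness of the channel output to an i.i.d.\ sequence has also been studied, as a property of good codes \cite{sv} and as a stealth requirement \cite{hk}, but there the figure of merit is the rate.

This paper answers both questions at the level of exponents for a class of symmetric channels. Theorem~\ref{th:exact} gives a converse for every channel with positive transition probabilities and every specified quantizer output distribution. Posterior matching meets it on binary-input symmetric channels, and on $k$-ary symmetric channels with small enough noise, for sources with all moments finite. The cost of the constraint is large. On the BSC with crossover probability $0.1$ and a uniform source, every information-maximizing feedback encoder is exponentially worse than a simple encoder that uses no feedback.

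Theorem~\ref{th:trade} determines how much information must be given up to do better, for the BSC and a source with Lipschitz quantile function. An exponentially small amount suffices, and the critical exponent of this amount equals the constrained MMSE exponent itself. For crossover probability at least $0.002$, the theorem gives the exact trade-off on an explicit interval below the critical exponent. For smaller deficit exponents we obtain only bounds.

The converse would be simpler for a source with a gap in its support, where one can keep the receiver unsure of the side of the gap. In general, the encoder can move the posterior toward any fixed alternative. The key observation is that such a move always exposes a new alternative, at a distance smaller by only a polynomial factor.

\section{Problem statement}

Let $W$ be a real-valued random variable with a continuous cumulative distribution function (CDF) $F_W$. The channel is memoryless, with inputs $\{1,\ldots,k\}$, a finite output alphabet, transition probabilities $P_x(y)$, and capacity $C>0$. Throughout, we assume
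\begin{align}
p_0\deq\min_{x,y}P_x(y)>0 . \label{eq:pos}
\end{align}
An encoder of length $n$ sends $X_t=f_t(W,Y^{t-1})$ for $t=1,\ldots,n$, where the measurable functions $f_t$ may depend on $n$. Logarithms are natural, and $c$ denotes positive constants that do not depend on $n$ or the encoder.

Call a convex combination of $P_1,\ldots,P_k$ a \emph{mixture}. If $X_t$ has a specified distribution $P_X$ given every value of $Y^{t-1}$, then $Y^n\sim Q^n$ for the mixture $Q=\sum_xP_X(x)P_x$. The capacity-achieving output distribution $Q^*$ is a mixture with $D(P_x\|Q^*)\le C$ for all $x$ \cite{gallager}. Since
\begin{align*}
I(W;Y^n)=\sum_{t=1}^n\E[D(P_{X_t}\|Q^*)]-D(P_{Y^n}\|Q^{*n}),
\end{align*}
the \emph{information deficit} satisfies
\begin{align}
\Delta_n\deq nC-I(W;Y^n)\ge D(P_{Y^n}\|Q^{*n}), \label{eq:deficit}
\end{align}
with equality on the BSC. In particular, $\Delta_n=0$ implies $Y^n\sim Q^{*n}$.

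The first problem is to minimize $\mmse(W|Y^n)$ subject to $\Delta_n=0$. The second is to find, for $\theta\ge0$,
\begin{align}
E(\theta)\deq\sup\,\liminf_{n\to\infty}-\frac1n\log\mmse(W|Y^n),
\end{align}
where the supremum is over sequences of encoders with $\Delta_n\le e^{-n\theta+o(n)}$. Both answers involve
\begin{align}
\Ec(Q)\deq\max_x\max_{0\le\sigma\le1}-\log\sum_yP_x(y)^\sigma Q(y)^{1-\sigma}. \label{eq:Ec}
\end{align}
We write $\Ec\deq\Ec(Q^*)$. The inner maximum in \eqref{eq:Ec} is the Chernoff information, which also equals $\min_V\max\{D(V\|Q),D(V\|P_x)\}$ (see e.g.\ \cite{blahut}).

\section{Derivation of optimal exponent}

\subsection{Problem conversion}

We first convert the estimation problem into one of ruling out a half-line that changes only occasionally. Fix an encoder with $n\ge2$. Let $\pi_t$ be the posterior of $W$ given $Y^t$, and let $M_t$ be its smallest median. The posterior has no atoms, and by \eqref{eq:pos},
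\begin{align}
\pi_t(B)\ge p_0\,\pi_{t-1}(B) \label{eq:slow}
\end{align}
for every Borel set $B$. Let $L\deq\lceil\sqrt{n\log n}\,\rceil$. Call $n$ and the multiples of $L$ in $[0,n]$ \emph{checkpoints}.

\begin{lemma}\label{lm:target}
One can choose a half-line, called the target, at time $0$ and replace it at some checkpoints, depending only on the outputs so far, so that the following holds for every $y^n$. If $B$ is the final target and $\tau$ is the time at which it was chosen, then
\begin{align}
\pi_\tau(B)&\ge p_0^L/4, \label{eq:tmass}\\
\Var(W|Y^n=y^n)&\ge e^{-c\sqrt{n\log n}}\,\pi_n(B). \label{eq:tvar}
\end{align}
\end{lemma}

\begin{proof}
Each target carries a number $d>0$, which is at most its distance from the median at the time it is chosen. Start with $B=[F_W^{-1}(3/4),\infty)$ and $d=d_0\deq F_W^{-1}(3/4)-M_0>0$.

At a checkpoint $t>0$, keep the target unless some step $u$ since the previous checkpoint had
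\begin{align*}
|M_u-M_{u-1}|>d/(2n).
\end{align*}
In that case take the first such $u$, and consider the half-lines
\begin{align*}
(-\infty,\min\{M_{u-1},M_u\}],\quad[\max\{M_{u-1},M_u\},\infty).
\end{align*}
One has posterior mass $1/2$ at time $u-1$, and the other has posterior mass $1/2$ at time $u$. By \eqref{eq:slow}, both have mass at least $p_0^L/2$ at time $t$. At least one is at distance $d/(4n)$ or more from $M_t$. Make it the target, and replace $d$ by $d/(4n)$. This proves \eqref{eq:tmass}.

The final $d$ is at least $d_0(4n)^{-\lceil n/L\rceil}$. After time $\tau$ the median moves by at most $d/(2n)$ per step, so $B$ is at distance at least $d/2$ from $M_n$. Half of $\pi_n$ lies on the other side of $M_n$. The variance is half the expected squared difference of two independent samples, hence it is at least $\pi_n(B)d^2/8$. This proves \eqref{eq:tvar}.
\end{proof}

\subsection{Solution to converted problem}

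We bound the probability of the target by a change of measure, as in binary hypothesis testing \cite{blahut}. Say that $(a,b)$ is \emph{feasible} for an ordered pair $(G,H)$ of output distributions if some distribution $V$ satisfies
\begin{align*}
D(V\|G)\le a,\qquad D(V\|H)\le b .
\end{align*}
By the joint convexity of divergence, the pairs for which a given $(a,b)$ is feasible form a convex set. The next lemma has two phases, and uses the constraint on the encoder only in the first.

\begin{lemma}\label{lm:converse}
Let $Q$ be a mixture and $\lambda\in(0,1]$. Suppose that
\begin{itemize}[leftmargin=*]
\item $(a_1,b_1)$ is feasible for all $(Q,P_x)$, and $a_1\le b_1$;
\item $(a_2,b_2)$ is feasible for all $(P_x,P_{x'})$, and $a_2\ge b_2$.
\end{itemize}
The second pair is not needed if $\lambda=1$. Let
\begin{align*}
\bar E\deq\max\{\lambda a_1+(1-\lambda)a_2,\ \lambda b_1+(1-\lambda)b_2\}.
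\end{align*}
If $Y^n\sim Q^n$, then
\begin{align}
\mmse(W|Y^n)\ge e^{-n\bar E-c\sqrt{n\log n}}. \label{eq:conv}
\end{align}
If instead $D(P_{Y^n}\|Q^n)\le e^{-n\theta+o(n)}$, where $\theta>0$ and $\theta\ge\lambda a_1$, then $\mmse(W|Y^n)\ge e^{-n\bar E-o(n)}$.
\end{lemma}

\begin{proof}
For the second claim we may assume $\theta>\lambda a_1$. Indeed, replacing $V$ by $(1-\epsilon)V+\epsilon Q$ shows that $((1-\epsilon)a_1,\,b_1+\epsilon\log(1/p_0))$ is feasible for all $(Q,P_x)$, and we can let $\epsilon\to0$ at the end.

Let $n_1\deq\lfloor\lambda n\rfloor$. Given $y^{t-1}$, let $H_t$ be the distribution of $Y_t$ conditional on $y^{t-1}$ and on $W$ lying in the current target. For $t\le n_1$, let $G_t\deq Q$ and $(a(t),b(t))\deq(a_1,b_1)$. For $t>n_1$, let $G_t$ be the distribution of $Y_t$ given $y^{t-1}$, and let $(a(t),b(t))\deq(a_2,b_2)$. Both $G_t$ and $H_t$ are mixtures, so by convexity there is $V_t$, depending on $y^{t-1}$, with
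\begin{align*}
D(V_t\|G_t)\le a(t),\qquad D(V_t\|H_t)\le b(t).
\end{align*}
Define the distribution $R(y^n)\deq\prod_tV_t(y_t)$.

Under $R$, the variables $\log(V_t/G_t)(Y_t)$ and $\log(V_t/H_t)(Y_t)$ have conditional means at most $a(t)$ and $b(t)$. By \eqref{eq:pos}, their conditional variances are bounded by a constant of the channel. Apply Doob's maximal inequality to the two centered sums. It gives a set $\mathsf G$ with $R(\mathsf G)\ge3/4$ on which, for all $j$,
\begin{align}
\sum_{t\le j}\log\frac{V_t(y_t)}{G_t(y_t)}&\le\sum_{t\le j}a(t)+c\sqrt n, \label{eq:good1}\\
\sum_{t>j}\log\frac{V_t(y_t)}{H_t(y_t)}&\le\sum_{t>j}b(t)+c\sqrt n. \label{eq:good2}
\end{align}

Let $\mathsf B$ be the set of $y^n$ with $P_{Y^j}(y^j)<Q^j(y^j)/2$ for some $j\le n_1$. It is empty if $Y^n\sim Q^n$. In general, decomposing by the first such $j$ gives $P_{Y^n}(\mathsf B)\le Q^n(\mathsf B)/2$. The function $x\log x-x+1$ is nonnegative, and exceeds $1/7$ on $[0,1/2]$. The data processing inequality therefore gives $Q^n(\mathsf B)\le7D(P_{Y^n}\|Q^n)$. Since $\mathsf B$ is determined by $y^{n_1}$, \eqref{eq:good1} with $j=n_1$ yields
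\begin{align*}
R(\mathsf G\cap\mathsf B)\le7e^{n_1a_1+c\sqrt n}D(P_{Y^n}\|Q^n)\to0 .
\end{align*}
Thus $R(\mathsf G\setminus\mathsf B)\ge1/2$, for all $n$ in the first claim and for large $n$ in the second.

Take $y^n\in\mathsf G\setminus\mathsf B$, with $B$ and $\tau$ as in Lemma~\ref{lm:target}. Then
\begin{align*}
&P_{Y^n}(y^n)\pi_n(B)=P_{Y^\tau}(y^\tau)\,\pi_\tau(B)\prod_{t>\tau}H_t(y_t)\\
&\quad\ge\frac{p_0^L}{8}\prod_{t\le\tau}G_t(y_t)\prod_{t>\tau}H_t(y_t)\\
&\quad\ge\frac{p_0^L}{8}R(y^n)\exp\Big(-\sum_{t\le\tau}a(t)-\sum_{t>\tau}b(t)-c\sqrt n\Big).
\end{align*}
As a function of $\tau$, the quantity $\sum_{t\le\tau}a(t)+\sum_{t>\tau}b(t)$ is nonincreasing up to $n_1$ and nondecreasing afterward. It is therefore at most $n\bar E+c$. Summing over $\mathsf G\setminus\mathsf B$ and using \eqref{eq:tvar} proves both claims.
\end{proof}

To match this bound we use posterior matching with uniform inputs, $X_t=\lceil kF_{t-1}(W)\rceil$, where $F_t$ is the CDF of $\pi_t$. Consider two classes of channels satisfying \eqref{eq:pos}.
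\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item Binary-input symmetric channels: $k=2$, and an involution of the outputs exchanges $P_1$ and $P_2$.
\item $k$-ary symmetric channels with $k\ge3$ and total error probability $\varepsilon\le\frac{k-1}{k}e^{-\sqrt k(k-2)/2}$.
\end{enumerate}
For example, (S2) covers $\varepsilon\le0.28$ for $k=3$ and $\varepsilon\le0.1$ for $k=4$. In both classes the uniform input achieves capacity, so posterior matching has $\Delta_n=0$. The next proof tracks a fractional power of a posterior tail, in the tradition of \cite{bz,sf,wfh}.

\begin{lemma}\label{lm:pm}
If the channel is in (S1) or (S2) and all moments of $W$ are finite, then posterior matching has $\mmse(W|Y^n)\le ce^{-n\Ec}$.
\end{lemma}

\begin{proof}
The sum in \eqref{eq:Ec} with $Q=Q^*$ does not depend on $x$. Let $\sigma\in(0,1)$ minimize it. Fix $w$, and put $u_t(w)\deq\min\{F_t(w),1-F_t(w)\}$ and $\psi(u)\deq\min\{u,1/k\}^\sigma$. We claim that
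\begin{align}
\E[\psi(u_{t+1})|Y^t]\le e^{-\Ec}\psi(u_t). \label{eq:contract}
\end{align}
If $u_t\le1/k$, the lighter side of $w$ sends a single letter $x$. Its mass is multiplied by $P_x(Y)/Q^*(Y)$ with $Y\sim Q^*$, which gives \eqref{eq:contract}. This covers (S1).

For (S2), by symmetry it remains to treat $F=F_t(w)\in(1/k,1/2]$. Choose the integer $j$ with $j<kF\le j+1$, so that $j\le(k-1)/2$. The two likelihood ratios are $r_+\deq k(1-\varepsilon)$ and $r_-\deq k\varepsilon/(k-1)$. An output above $j+1$ multiplies $F$ by $r_-$, and an output below $j+1$ multiplies $1-F$ by $r_-$. Hence $k$ times the left side of \eqref{eq:contract} is at most
\begin{align*}
&k^{-\sigma}+r_-^\sigma\big((k-1-j)F^\sigma+j(1-F)^\sigma\big)\\
&\qquad\le k^{-\sigma}+(k-1)(r_-/2)^\sigma
\end{align*}
by concavity. Since $ke^{-\Ec}=r_+^\sigma+(k-1)r_-^\sigma$, it suffices that
\begin{align}
(k-1)r_-^\sigma\big((k/2)^\sigma-1\big)\le r_+^\sigma-1. \label{eq:kary}
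\end{align}
The optimality of $\sigma$ gives $(k-1)r_-^\sigma\log(1/r_-)=r_+^\sigma\log r_+$. Also, $(k/2)^\sigma-1\le\sigma(k-2)/2$ and $r_+^\sigma-1\ge r_+^{\sigma/2}\sigma\log r_+$. So \eqref{eq:kary} holds if $\log(1/r_-)\ge r_+^{\sigma/2}(k-2)/2$, which follows from (S2) as $r_+\le k$.

Finally, Hoeffding's covariance identity gives
\begin{align*}
\Var(W|Y^n)=2\iint_{w<w'}F_n(w)(1-F_n(w'))\,\rd w\,\rd w'.
\end{align*}
The integrand is at most $\min\{u_n(w),u_n(w')\}$. Bounding it at the argument of larger magnitude gives $\Var(W|Y^n)\le4\int|w|u_n(w)\rd w$. As $u\le k\psi(u)$, \eqref{eq:contract} implies
\begin{align*}
\mmse(W|Y^n)\le4ke^{-n\Ec}\int|w|\,u_0(w)^\sigma\rd w,
\end{align*}
and the integral is finite by the moment assumption.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:exact}
Let $F_W$ be continuous, let the channel satisfy \eqref{eq:pos}, and let $n\ge2$.
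\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every mixture $Q$, every encoder with $Y^n\sim Q^n$ has
\begin{align*}
\mmse(W|Y^n)\ge e^{-n\Ec(Q)-c\sqrt{n\log n}} .
\end{align*}
Moreover, $E(\theta)\le\Ec$ for all $\theta\ge\Ec$.
\item If the channel is in (S1) or (S2) and all moments of $W$ are finite, then
\begin{align*}
\inf_{I(W;Y^n)=nC}\mmse(W|Y^n)=e^{-n\Ec+O(\sqrt{n\log n})},
\end{align*}
posterior matching attains this exponent, and $E(\theta)=\Ec$ for all $\theta\ge\Ec$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lm:converse} with $\lambda=1$ and $a_1=b_1=\Ec(Q)$, and use \eqref{eq:deficit}. Note that $\Ec>0$ because $C>0$. Part (b) follows from (a) and Lemma~\ref{lm:pm}.
\end{proof}

\section{Derivation of optimal trade-off}

In this section the channel is the BSC with crossover probability $p\in(0,1/2)$. We relabel its inputs and outputs as $\pm1$, so that $P_x(y)=(1+\delta xy)/2$ with $\delta\deq1-2p$. Define on $[0,1]$
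\begin{align}
\Gamma(\sigma)&\deq-\log\frac{(1+\delta)^\sigma+(1-\delta)^\sigma}{2},\\
\Lambda(s)&\deq-\log\big(p^s(1-p)^{1-s}+p^{1-s}(1-p)^s\big).
\end{align}
Both functions are strictly concave and vanish at $0$ and $1$, and $\Lambda(s)=\Lambda(1-s)$. Let $\sigma^*$ maximize $\Gamma$, so that $\Ec=\Gamma(\sigma^*)<\log2$.

We assume that $F_W^{-1}$ is Lipschitz. Encoding $F_W(W)$ in place of $W$ then loses at most a constant factor in the MMSE. In the construction we therefore take $W$ uniform on $[0,1)$.

The encoder keeps its output exactly balanced until an alarm is raised, which happens with probability at most $e^{-n\theta}$. After the alarm it may use unbalanced quantizers.

\subsection{Encoder structure}

Fix positive integers $K,N$ and parameters
\begin{align}
\tfrac34\le s<1,\quad0<\sigma<1,\quad1\le m\le\min\Big\{\frac s\sigma,\frac2{1-\sigma}\Big\}. \label{eq:par}
\end{align}
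Let $\alpha\deq s/(s+2)$ and $J\deq(N+1)^2$. Every nonnegative concave function $g$ on $[0,1]$ satisfies
\begin{align}
m\,g(\sigma)\le(s+2)\,g(\alpha). \label{eq:concave}
\end{align}
Indeed, $g(\alpha)\ge\frac\alpha\sigma g(\sigma)$ if $\sigma\ge\alpha$, and $g(\alpha)\ge\frac{1-\alpha}{1-\sigma}g(\sigma)$ otherwise.

Given $y^t$, let $h(w)\deq2^t\,\PP[Y^t=y^t|W=w]$. Let $\bar\E$ denote expectation under i.i.d.\ uniform outputs. For any estimate $\hat w(Y^n)$, with $h$ taken at time $n$,
\begin{align}
\mmse(W|Y^n)\le\bar\E\int_0^1h(w)(w-\hat w)^2\rd w. \label{eq:loss}
\end{align}

Both terminals maintain a binary tree determined by the outputs. Its leaves, called \emph{cells}, are intervals that partition $[0,1)$. Initially there is one cell. For a cell $i$, let
\begin{align*}
\mu_i\deq\int_ih,\qquad A_i\deq\Big(\int_ih^\alpha\Big)^{1/\alpha},\qquad D_i\deq(A_i/\mu_i)^s .
\end{align*}
We call $\mu_i$ the mass of the cell. The R\'enyi-type norm $A_i$ plays the same role as in guessing problems \cite{arikan}. The encoder uses two operations.

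\emph{Quantization.} At each step, each cell $i$ is assigned a mean input $e_i\in[-1,1]$. On each level set of $h$ within the cell, the leftmost fraction $(1-e_i)/2$ sends $-1$ and the rest sends $+1$. This is a quantizer with specified output distribution as in \cite{xu_quant}, applied to each level set separately. On output $y$, the mass $\mu_i$ is multiplied by $1+\delta e_iy$. If $e_i=\pm1$, so is $A_i$. If $e_i=0$, then $A_i$ is multiplied by $e^{-\Gamma(\alpha)/\alpha}$.

\emph{Refinement.} After every $N$th step, each cell $i$ is divided into the maximal intervals on which $h$ is constant. Its leaf is replaced by any binary tree with these intervals as leaves. Each new internal node $v$ receives the permanent label $d_v\deq D_i$, evaluated just before the division.

When $j$ steps have passed since the last refinement, $h$ takes at most $j+1$ values on a cell, and the next step adds at most one cut per value. So each cell is divided into at most $J$ intervals, and there are never more than $J^{n/N}$ cells.

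Initially and just after a refinement, $D_i$ is the squared length of cell $i$. Each step multiplies $A_i$ and $\mu_i$ by factors in $[1-\delta,1+\delta]$. With $C_N\deq\big(\frac{1+\delta}{1-\delta}\big)^N$, it follows that
\begin{align}
\mathrm{diam}(i)^2\le C_ND_i,\qquad\mathrm{diam}(v)^2\le C_Nd_v, \label{eq:diam}
\end{align}
where a node $v$ is identified with the union of the cells below it. Applying \eqref{eq:concave} to $g(x)=-\log\int_i(h/\mu_i)^x$ also gives
\begin{align}
D_i^{1/m}\mu_i^\sigma\le\int_ih^\sigma. \label{eq:renyi}
\end{align}

\subsection{Balanced quantization}

For an internal node $v$, let $\underline\mu_v$ be the total mass of its lighter subtree. Define
\begin{align}
\Psi\deq\int_0^1h^\sigma+\sum_vd_v^{1/m}\underline\mu_v^{\,\sigma}.
\end{align}

\begin{lemma}\label{lm:bal}
At each step the $e_i$ can be chosen so that $\sum_i\mu_ie_i=0$ and the new value $\Psi'$ satisfies $\bar\E[\Psi']\le e^{-\Gamma(\sigma)}\Psi$ and $\Psi'\le2\Psi$. Here the expectation is over the new output. A refinement multiplies $\Psi$ by at most $J$.
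\end{lemma}

\begin{proof}
Descend from the root, always into the heavier subtree. Let $S$ be the sum of $\mu_ie_i$ over the cells assigned so far. At each node, give all cells of the lighter subtree a common value $e_i=\pm1$, with sign opposite to that of $S$, or either sign if $S=0$.

We check that $|S|$ never exceeds the mass of the current node. If its subtrees have masses $x\le x'$ and $|S|\le x+x'$, then the new value of $|S|$ is $\big||S|-x\big|\le x'$. At the cell $i$ where the descent ends, we may thus set $e_i=-S/\mu_i$. This gives exact balance.

For every internal node $v$, on the path or not, the lighter subtree sends a common input $e=\pm1$. So the new value of $\underline\mu_v$ is at most $\underline\mu_v(1+\delta eY)$. Each $h(w)$ is also multiplied by a factor of this form. Since $\bar\E(1+\delta eY)^\sigma=e^{-\Gamma(\sigma)}$, both bounds on $\Psi'$ follow.

Refining cell $i$ creates at most $J-1$ internal nodes. By \eqref{eq:renyi}, each adds at most $\int_ih^\sigma$ to $\Psi$.
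\end{proof}

\subsection{Unbalanced quantization}

After the alarm we use a second potential. Order the cells by mass, breaking ties arbitrarily, and let $*$ be the heaviest. Let $i\wedge j$ be the lowest common ancestor of cells $i$ and $j$. Form a list of \emph{terms}, each with a first index $i$ and a second index $j$:
\begin{itemize}[leftmargin=*]
\item $A_i^s\mu_j^{1-s}$ for every ordered pair $(i,j)$, listed once if $i=j$ and $K$ times if $i\ne j$;
\item $d_{i\wedge j}\,\mu_i^s\mu_j^{1-s}$ for every pair with $i$ lighter than $j$.
\end{itemize}
Summing over the terms $\xi$ in the list, define
\begin{align}
\Phi\deq\Big(\sum_\xi\xi^{1/K}\Big)^K .
\end{align}
For $\hat w$ in the heaviest cell, \eqref{eq:diam} gives
\begin{align}
\int_0^1h(w)(w-\hat w)^2\rd w
&\le C_N\Big(D_*\mu_*+\sum_{i\ne*}d_{i\wedge*}\mu_i\Big)\nonumber\\
&\le C_N\Phi. \label{eq:lossPhi}
\end{align}

The next lemma switches between separating two groups of hypotheses and sending new data. These two modes are familiar from feedback coding of messages \cite{berlekamp,yi}. Here the switch is decided at each step by the weights of the terms. Let
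\begin{align*}
\kappa\deq\min\{m\Gamma(\sigma),\Lambda(s)\}.
\end{align*}

\begin{lemma}\label{lm:unbal}
At each step the $e_i$ can be chosen so that $\bar\E[\Phi']\le e^{-\kappa+c/K}\Phi$, where $c$ depends only on $p$. A refinement multiplies $\Phi$ by at most $(2KJ^2)^K$.
\end{lemma}

\begin{proof}
As $s\ge1/2$, a term of the second kind equals
\begin{align}
d_{i\wedge j}\min\{\mu_i^s\mu_j^{1-s},\mu_j^s\mu_i^{1-s}\}. \label{eq:minterm}
\end{align}
Keeping the present order of the cells after the step therefore only overestimates $\Phi'$. With that order kept, each term $\xi$ is multiplied by some $z_\xi\in[1-\delta,1+\delta]$. Give it the weight $\omega_\xi\deq(\xi/\Phi)^{1/K}$. The weights sum to one, and Hoeffding's lemma for the bounded variable $\log z_\xi$ gives
\begin{align}
\frac{\Phi'}{\Phi}\le\Big(\sum_\xi\omega_\xi z_\xi^{1/K}\Big)^K\le e^{c/K}\prod_\xi z_\xi^{\omega_\xi}. \label{eq:geo}
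\end{align}

Let $q_i$ be $s$ times the weight of the terms with first index $i$, plus $1-s$ times the weight of the terms with second index $i$. Then $\sum_iq_i=1$. For $i\ne*$, the only term with both indices equal to $i$ has weight at most $1/K$, since it is no larger than each of the $K$ copies of $A_i^s\mu_*^{1-s}$. Hence $q_i\le s+1/K$ for $i\ne*$.

\emph{Case 1: $q_*\le s$.} There is a set of cells whose $q_i$ sum to some $q\in[1-s,s+1/K]$. Take a single cell with $q_i\ge1-s$ if there is one. Otherwise, add cells until the sum first reaches $1-s$, at which point it is below $2(1-s)\le s$. Assign $+1$ to this set and $-1$ to the other cells. The product in \eqref{eq:geo} becomes $(1+\delta Y)^q(1-\delta Y)^{1-q}$. Its mean is $e^{-\Lambda(q)}\le e^{-\Lambda(s)+c/K}$, since $\Lambda$ is concave, symmetric and Lipschitz.

\emph{Case 2: $q_*>s$.} Put $q\deq1-q_*$, so that $q<1/4<\alpha$. Set $e_*=0$ and all other $e_i=1$. The cell $*$ is never the first index of a term of the second kind, and its appearances as a second index contribute at most $1-s$ to $q_*$. So the total exponent of $A_*$ in $\prod_\xi\xi^{\omega_\xi}$ is at least $s-q$. The mass $\mu_*$ does not change. The mean of the product in \eqref{eq:geo} is thus at most
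\begin{align*}
e^{-(s-q)\Gamma(\alpha)/\alpha-\Gamma(q)}\le e^{-(s+2)\Gamma(\alpha)}\le e^{-m\Gamma(\sigma)},
\end{align*}
where we used $\Gamma(q)\ge q\Gamma(\alpha)/\alpha$ and then \eqref{eq:concave}.

For the refinement, each piece of cell $i$ has mass at most $\mu_i$ and norm at most $A_i$. A new term of the first kind is therefore at most the corresponding term of the parent cells. The same holds for a new term of the second kind with distinct parents, because \eqref{eq:minterm} is monotone in both masses. If the two cells have the same parent $i$, such a term is at most $D_i\mu_i=A_i^s\mu_i^{1-s}$. Each old term is used as a bound at most $2KJ^2$ times, which proves the last claim.
\end{proof}

\subsection{Matching the converse}

\begin{lemma}\label{lm:ach}
Under \eqref{eq:par}, for every $\theta\ge0$,
\begin{align}
E(\theta)\ge\min\{m\Gamma(\sigma),\Lambda(s)\}-(m-1)\theta. \label{eq:ach}
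\end{align}
\end{lemma}

\begin{proof}
A subscript $t$ refers to the state after step $t$ and any refinement due at that time. Let
\begin{align*}
Z_t\deq\Psi_t\,e^{t\Gamma(\sigma)}J^{-\lfloor t/N\rfloor},\qquad Z_0=1.
\end{align*}
Let $T$ be the first $t\le n$ with $Z_t\ge e^{n\theta}$, or $n$ if there is none. Use the rule of Lemma~\ref{lm:bal} through step $T$, and the rule of Lemma~\ref{lm:unbal} afterward.

Up to time $T$ the inputs are balanced, so the true outputs are i.i.d.\ uniform and $\int h=1$. By Lemma~\ref{lm:bal}, $Z_{\min\{t,T\}}$ is a nonnegative supermartingale and $Z_T\le4e^{n\theta}$. Hence
\begin{align}
\PP[T<n]\le e^{-n\theta},\qquad\bar\E[Z_T^m]\le(4e^{n\theta})^{m-1}. \label{eq:stop}
\end{align}
In the chain rule for $D(P_{Y^n}\|Q^{*n})$, only the steps after $T$ contribute, each by at most $\log2$. Thus $\Delta_n\le ne^{-n\theta}$.

At time $T$ all masses are at most $1$. Since $s\ge m\sigma$, \eqref{eq:renyi} gives
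\begin{align*}
A_i^s\mu_j^{1-s}\le D_i\mu_i^{m\sigma}\le\Psi_T^m .
\end{align*}
If $i$ is lighter than $j$ and $v=i\wedge j$, then $\mu_i\le\underline\mu_v$, because the two subtrees of $v$ contain $i$ and $j$. So the terms of the second kind are also at most $\Psi_T^m$. There are at most $2KJ^{2n/N}$ terms, whence
\begin{align*}
\Phi_T\le(2KJ^{2n/N})^KJ^{mn/N}Z_T^m\,e^{-T\kappa}.
\end{align*}
By Lemma~\ref{lm:unbal},
\begin{align*}
\bar\E[\Phi_n|Y^T]\le(2KJ^2)^{Kn/N}e^{cn/K}e^{-(n-T)\kappa}\,\Phi_T .
\end{align*}
Combining these bounds with \eqref{eq:loss}, \eqref{eq:lossPhi} and \eqref{eq:stop},
\begin{align*}
E(\theta)\ge\kappa-(m-1)\theta-\frac cK-\frac{K\log(2KJ^4)+m\log J}{N}.
\end{align*}
Let $N\to\infty$ and then $K\to\infty$.
\end{proof}

The choice of parameters rests on the following elementary facts.

\begin{lemma}\label{lm:facts}
We have $\sigma^*<1/2$ and $\Lambda(3/4)\ge3\Gamma(1/3)\ge2\Ec$. If $p\ge0.002$, then $\sigma^*>1/3$.
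\end{lemma}

\begin{proof}
Let $\varphi_\sigma(x)\deq x^\sigma\log x$. The sign of $\Gamma'(\sigma)$ is opposite to that of $\chi_\sigma(\delta)\deq\varphi_\sigma(1+\delta)+\varphi_\sigma(1-\delta)$. Since $\varphi_{1/2}''(x)=-\frac14x^{-3/2}\log x$, we have $\chi_{1/2}''>0$ on $(0,1)$. As $\chi_{1/2}(0)=\chi_{1/2}'(0)=0$, it follows that $\sigma^*<1/2$.

Concavity now gives
\begin{align*}
\Gamma(\tfrac13)\ge\min\Big\{\frac{1}{3\sigma^*},\frac{2}{3(1-\sigma^*)}\Big\}\Ec\ge\tfrac23\Ec .
\end{align*}
Expanding a cube and using the convexity of $e^{-\Lambda}$,
\begin{align*}
e^{-3\Gamma(1/3)}=\tfrac14+\tfrac34e^{-\Lambda(1/3)}\ge e^{-\Lambda(1/4)}=e^{-\Lambda(3/4)} .
\end{align*}

For the last claim we show $\chi_{1/3}(\delta)<0$. The function $\varphi_{1/3}$ is strictly concave on $[e^{-3/2},\infty)$, which settles the case $2p\ge e^{-3/2}$. On $[0.004,e^{-3/2}]$, the function $-\varphi_{1/3}$ first increases and then decreases, and it exceeds $0.876$ at both endpoints. Since $\varphi_{1/3}(1+\delta)\le\varphi_{1/3}(2)<0.874$, this settles the remaining case.
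\end{proof}

Lemmas~\ref{lm:converse}, \ref{lm:ach} and \ref{lm:facts} lead to the second main result.

\begin{theorem}\label{th:trade}
Consider the BSC with $0<p<1/2$, and let $F_W$ be continuous with $F_W^{-1}$ Lipschitz.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $E(\theta)=\Ec$ for $\theta\ge\Ec$, whereas
\begin{align*}
E(\theta)\ge\Ec+\tfrac12(\Ec-\theta)\quad\text{for }0\le\theta<\Ec .
\end{align*}
\item Let $p\ge0.002$. For each $\sigma\in[1/3,\sigma^*]$, there is a unique $s\in(3/4,1)$ with $\Lambda(s)/s=\Gamma(\sigma)/\sigma$. At the point
\begin{align}
\theta_\sigma\deq\frac{-\Lambda'(s)}{\Gamma'(\sigma)-\Lambda'(s)}\big(\Gamma(\sigma)-\sigma\Gamma'(\sigma)\big), \label{eq:theta}
\end{align}
the optimal exponent is
\begin{align}
E(\theta_\sigma)=\Lambda(s)-\Big(\frac s\sigma-1\Big)\theta_\sigma . \label{eq:curve}
\end{align}
Moreover, $\theta_{1/3}<\Ec$, and the points $\theta_\sigma$ cover $[\theta_{1/3},\Ec]$.
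\end{enumerate}
\end{theorem}

\begin{proof}
(a) The source is bounded, so the first claim follows from Theorem~\ref{th:exact}(b). For the second, take $\sigma=\sigma^*$, $s=3/4$ and $m=3/2$ in Lemma~\ref{lm:ach}. By Lemma~\ref{lm:facts}, these satisfy \eqref{eq:par}, and the minimum in \eqref{eq:ach} is $3\Ec/2$.

(b) The function $\Lambda(s)/s$ decreases strictly to $0$ at $s=1$. At $s=3/4$ it is at least $4\Gamma(1/3)$, whereas $0<\Gamma(\sigma)/\sigma\le3\Gamma(1/3)$. So $s$ exists, is unique, and is continuous in $\sigma$. Since $1/3\le\sigma<1/2$, the choice $m=s/\sigma$ satisfies \eqref{eq:par}. As $m\Gamma(\sigma)=\Lambda(s)$, Lemma~\ref{lm:ach} shows that the right side of \eqref{eq:curve} is achievable.

For the converse, the distribution $V\propto P_x^\sigma(Q^*)^{1-\sigma}$ shows that
\begin{align*}
a_1=\Gamma(\sigma)-\sigma\Gamma'(\sigma),\qquad b_1=a_1+\Gamma'(\sigma)
\end{align*}
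is feasible for $(Q^*,P_x)$. Likewise, $V\propto P_x^{1-s}P_{-x}^s$ shows that
\begin{align*}
a_2=\Lambda(s)-s\Lambda'(s),\qquad b_2=a_2+\Lambda'(s)
\end{align*}
is feasible for $(P_x,P_{-x})$. It is feasible for $(P_x,P_x)$ with $V=P_x$. Since $\Gamma'(\sigma)\ge0>\Lambda'(s)$, we have $a_1\le b_1$ and $a_2\ge b_2$.

Let $\lambda\in(0,1]$ be the fraction in \eqref{eq:theta}. Then $\lambda a_1=\theta_\sigma>0$ and $\lambda\Gamma'(\sigma)+(1-\lambda)\Lambda'(s)=0$, so the two entries of the maximum defining $\bar E$ coincide. Lemma~\ref{lm:converse} and \eqref{eq:deficit} give
\begin{align*}
E(\theta_\sigma)&\le\theta_\sigma+(1-\lambda)\big(\Lambda(s)-s\Lambda'(s)\big)\\
&=\theta_\sigma+\Lambda(s)-\lambda\big(\Lambda(s)-s\Gamma'(\sigma)\big)\\
&=\theta_\sigma+\Lambda(s)-(s/\sigma)\,\theta_\sigma .
\end{align*}
This proves \eqref{eq:curve}. Finally, $\theta_\sigma$ is continuous in $\sigma$ and $\theta_{\sigma^*}=\Ec$. Since $a_1$ is strictly increasing in $\sigma$ and $\sigma^*>1/3$, we have $\theta_{1/3}<\Ec$.
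\end{proof}

The converse shows how the dominant errors arise. The noise first keeps a distant alternative partly alive, spending exactly the probability $e^{-n\theta}$ below which the encoder may react. It then restores that alternative to a tie, against the best unconstrained signaling.

\section{Examples and applications}

\subsection{Comparison with transmission without feedback}
Take a uniform source and the BSC with $p=0.1$, for which $\sigma^*\approx0.458$ and $\Ec\approx0.112$. Theorem~\ref{th:trade} gives the following points of the optimal trade-off.
\begin{center}
\begin{tabular}{r|ccc}
\hline
$\sigma$ & $1/3$ & $0.4$ & $\sigma^*$\\
\hline
$\theta$ & $0.058$ & $0.085$ & $0.112$\\
$E(\theta)$ & $0.176$ & $0.140$ & $0.112$\\
\hline
\end{tabular}
\end{center}
For comparison, quantize $W$ uniformly at rate $r$ and send the index without feedback, as in \cite{merhav}. The cutoff rate is $R_0=\log1.25$, and random coding gives an error probability of at most $e^{-n(R_0-r)}$ \cite{gallager}. With $r=R_0/3$, the MMSE exponent is at least $2R_0/3\approx0.149$. This exceeds the exponent of every information-maximizing encoder with feedback.

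\subsection{Very noisy channel}
As $p\to1/2$, we have $\Gamma(\sigma)\sim C\sigma(1-\sigma)$ and $\Lambda(s)\sim4Cs(1-s)$. Hence $\Ec\sim C/4$, and the curve \eqref{eq:theta}--\eqref{eq:curve} tends to
\begin{align*}
\frac\theta C=\frac{2\sigma^2(1+\sigma)}3,\qquad\frac{E(\theta)}C=\frac{(1-\sigma)^2(3+2\sigma)}4
\end{align*}
for $1/3\le\sigma\le1/2$. In this limit, a total deficit of $e^{-8nC/81}$ nats raises the optimal exponent from $C/4$ to $11C/27$.

\subsection{Nearly noiseless channel}
On the noiseless binary channel, bisection of a uniform source maximizes information and has MMSE exponent $2\log2$. For every $p>0$, the optimal exponent under information maximization is $\Ec<\log2$. An arbitrarily small amount of noise therefore removes more than half of the exponent. This example also shows that \eqref{eq:pos} cannot be dropped. More generally, Chernoff information is at most divergence, so $\Ec\le C$. Under \eqref{eq:pos}, information-maximizing encoders never exceed half of the data processing bound $2C$.

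\subsection{Large noisy alphabets}
The bound in Theorem~\ref{th:exact}(a) is not tight for every channel. Let $Y$ equal $X$ with probability $\eta$, and be uniform on $\{1,\ldots,k\}$ otherwise. Information maximization forces uniform inputs given the past, and a step with uniform input removes on average at most a fraction $\eta^2$ of the posterior variance. So the exponent is at most $-\log(1-\eta^2)$. As $\eta\to0$ we have $\Ec\sim(k-1)\eta^2/8$, which is larger when $k\ge10$. Some restriction on the noise in (S2) is thus necessary for large $k$.

\section{Conclusion and possible extensions}
On channels with positive transition probabilities, specifying the quantizer output distribution at every step limits the MMSE exponent to a Chernoff information. Under the assumptions of Theorem~\ref{th:exact}(b), the greedy encoder of \cite{xu_fb} reaches this limit, so planning ahead does not improve the exponent. On the BSC, under the assumptions of Theorem~\ref{th:trade}, an exponentially small information deficit does improve it. The following problems remain open.
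\begin{itemize}[leftmargin=*]
\item The rest of the trade-off

We have not determined $E(\theta)$ for $\theta<\theta_{1/3}$, nor for $\theta<\Ec$ when $p<0.002$. Lemmas~\ref{lm:converse} and \ref{lm:ach} give bounds there. The converse accounts only for errors of subexponential size, and a complete solution may also need to account for the fine resolution of the estimate.

\item General channels

The exact exponent under information maximization is not determined here for asymmetric channels or for large noisy alphabets. The last example shows that it must involve more than $\Ec$.
\end{itemize}

\begin{thebibliography}{99}
\small
\bibitem{xu_quant} A. Xu, ``Minimum distortion quantization with specified output distribution,'' arXiv:2606.10458, 2026.
\bibitem{xu_fb} A. Xu, ``Optimal feedback communication with information maximization and distortion minimization,'' arXiv:2606.09698, 2026.
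\bibitem{horstein} M. Horstein, ``Sequential transmission using noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 9, no. 3, 1963.
\bibitem{sf} O. Shayevitz and M. Feder, ``Optimal feedback communication via posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.
\bibitem{bz} M. V. Burnashev and K. Sh. Zigangirov, ``An interval estimation problem for controlled observations,'' \emph{Probl. Inf. Transm.}, vol. 10, no. 3, 1974.
\bibitem{wfh} R. Waeber, P. I. Frazier, and S. G. Henderson, ``Bisection search with noisy responses,'' \emph{SIAM J. Control Optim.}, vol. 51, no. 3, 2013.
\bibitem{tsh} T. Tsiligkaridis, B. M. Sadler, and A. O. Hero, ``Collaborative 20 questions for target localization,'' arXiv:1306.1922, 2013.
\bibitem{merhav} N. Merhav, ``Exponential error bounds on parameter modulation-estimation for discrete memoryless channels,'' arXiv:1212.4649, 2012.
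\bibitem{sahai} A. Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138, 2006.
\bibitem{sv} S. Shamai and S. Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 3, 1997.
\bibitem{hk} J. Hou and G. Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{blahut} R. E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 4, 1974.
\bibitem{arikan} E. Ar{\i}kan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, 1996.
\bibitem{berlekamp} E. R. Berlekamp, ``Block coding with noiseless feedback,'' Ph.D. dissertation, MIT, 1964.
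\bibitem{yi} H. Yamamoto and K. Itoh, ``Asymptotic performance of a modified Schalkwijk--Barron scheme for channels with noiseless feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, no. 6, 1979.
\end{thebibliography}

\end{document}
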